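\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

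\title{Online Bandit Submodular Maximization under Arbitrary Down-Closed Constraints: The Optimal Ratio without Sampling Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial online submodular maximization over $N$ actions under an arbitrary down-closed constraint, which is accessed only through an offline $\beta$-approximation oracle. We prove that the best ratio at which sublinear regret is efficiently attainable from bandit feedback is $(\beta^2/N)^{1/3}$, up to logarithmic factors. A polynomial-time algorithm attains the ratio $(\beta^2/N)^{1/3}/64$ with regret $\mathcal{O}(N^{7/6}\sqrt{T})$. It never plays or queries an infeasible set, and it allows non-monotone rewards, noise and adaptive adversaries. For monotone rewards and separate local constraints, multiple agents can run it without communication, at a ratio that does not depend on their number. The matching lower bounds hold even when sampling violations are allowed. For every fixed $\beta<1$, they also hold with full-information feedback and unlimited computation between oracle calls. In particular, a $0.99$-approximation oracle yields an online ratio of only $\widetilde{\Theta}(N^{-1/3})$, whereas for linear rewards it is known to yield $0.99$.
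\end{abstract}

\section{Introduction}

Many selection and coordination tasks ask for a feasible set of actions that maximizes a submodular function. For monotone objectives, the ratio $1-1/e$ is attainable under cardinality and matroid constraints \cite{nwf,ccpv}, and constant ratios are known for many other packing constraints \cite{cvz}. Nearly all such constraints are \emph{down-closed}: dropping actions from a feasible set keeps it feasible. Budgets, collision avoidance and routing limits are of this type, although they are rarely matroids.

In the online setting, the objective changes over $T$ rounds, and the learner competes with an $\alpha$ fraction of the best fixed set \cite{sg}. Under bandit feedback, methods based on the multi-linear extension tend to sample infeasible sets \cite{zchk}. For multi-agent networks with partition matroid constraints, the authors in \cite{du} obtain $\mathcal{O}(T^{8/9})$ $(1-1/e)$-regret with $\mathcal{O}(T^{7/9})$ such sampling violations. They leave two questions open: feasibility in every round, and constraints beyond partition matroids. For matroids, feasible plays are now known to suffice. The $(1-1/e)$-regret is $\widetilde{\mathcal{O}}(T^{2/3})$ for partition matroids \cite{wan23} and general matroids \cite{wz}, and $\widetilde{\mathcal{O}}(\sqrt{T})$ for cardinality constraints \cite{nt}. Much less is known for a general down-closed constraint. The recent work \cite{qa} attains the ratio $\zeta/2$, where $\zeta$ is a lower bound on the inclusion probabilities of a random feasible set. This parameter can be as small as $1/N$.

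An algorithm for general constraints needs some means of optimizing over them, and a natural one is an offline approximation algorithm. For linear rewards, any $\beta$-approximation oracle can be converted into an online algorithm with sublinear $\beta$-regret \cite{kkl,garber,hhll}. With an exact oracle and full information, perturbed-leader methods also handle nonlinear rewards \cite{dudik}, although no efficient conversion exists for unstructured problems \cite{hk}. As pointed out in \cite{rw}, these conversions do not cover submodular rewards with an approximate oracle. Later frameworks need a greedy structure in the offline algorithm \cite{niazadeh}, stochastic rewards \cite{nie}, or a linearization built for the problem at hand \cite{qa}. This paper determines what the oracle alone is worth.

Our contributions are as follows.
\begin{enumerate}[(i)]
\item We show that, under every down-closed constraint, submodular rewards admit a linear upper bound of dimension at most $3N$ that loses a factor $\mathcal{O}((N/\beta^2)^{1/3})$ (Theorem~\ref{thm:linear}). The representation of the feasible sets does not depend on the reward.
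\item We develop a polynomial-time bandit algorithm with ratio $(\beta^2/N)^{1/3}/64$, regret $7N^{7/6}\sqrt{T}$ and no sampling violation (Theorem~\ref{thm:regret}). For monotone rewards, it extends to agents that have arbitrary down-closed local constraints and do not communicate (Theorem~\ref{thm:agents}).
\item We prove that this ratio is optimal in both $N$ and $\beta$, up to a factor $\mathcal{O}(\log^{2/3}N)$ (Corollary~\ref{cor:tight}). Sampling violations do not improve its order (Theorem~\ref{thm:known}), and neither does full information when $\beta$ is bounded away from one (Theorem~\ref{thm:oracle}).
\end{enumerate}
These results concern the worst case over constraints. They do not improve the constant ratios known for matroids.

{\bf Notations:} We write $[n]:=\{1,\dots,n\}$. The vector $\one_S$ is the indicator of a set $S$, $\mathbf{e}_a$ is a standard basis vector, and $\preceq$ is the coordinatewise order. The random set $S[p]$ keeps each element of $S$ independently with probability $p$. The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal{K}}$ is the Euclidean projection onto $\mathcal{K}$.

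\section{Problem Statement and Preliminaries}

\subsection{Online Submodular Maximization with an Offline Oracle}

Let $\cA$ be a set of $N\ge2$ actions, and let $\cI\subseteq2^{\cA}$ be a down-closed family of feasible sets. We assume that all singletons are feasible, since other actions can be discarded. A \emph{reward} is a function $f:2^{\cA}\to\mathbb{R}_{\ge0}$ that is normalized, i.e., $f(\emptyset)=0$, and submodular, i.e., $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. Every reward is subadditive. It is \emph{monotone} if $f(S)\le f(S')$ whenever $S\subseteq S'$.

\begin{definition}[$\beta$-oracle]
A $\beta$-oracle for $\cI$ maps each monotone reward $g$ to a set $S\in\cI$ with $g(S)\ge\beta\max_{O\in\cI}g(O)$.
\end{definition}

The best singleton gives a $1/N$-oracle, so we take $\beta\in[1/N,1]$. The learner can call the oracle only on functions that it specifies itself.

At each time $t\in[T]$, an adversary picks a reward $f^t$ with $f^t\le1$ on $\cI$. The choice may depend on the past, but not on the learner's random draws at time $t$. The learner plays a set $S^t$. Under full-information feedback it then observes all of $f^t$, and under bandit feedback it observes only $Y^t=f^t(S^t)$. Our algorithm tolerates weaker feedback. It suffices that $Y^t\in[0,1]$ has conditional mean $f^t(S^t)+o^t$, given the past and all choices at time $t$, where the unknown offset $o^t$ is picked together with $f^t$. The $\alpha$-regret is
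\begin{align}
\mathcal{R}_T(\alpha):=\alpha\max_{O\in\cI}\sum_{t=1}^Tf^t(O)-\sum_{t=1}^Tf^t(S^t).
\end{align}
A \emph{sampling violation} is a play, or a query of the reward, at a set outside $\cI$.

\subsection{Multi-Linear Extension}

The multi-linear extension of a reward $f$ is $F(\bx):=\E[f(R)]$ for $\bx\in[0,1]^N$, where $R$ contains each $a$ independently with probability $x(a)$. Its derivatives are $\partial_aF(\bx)=\E[f(R\cup\{a\})-f(R\setminus\{a\})]$. For $\bx\preceq\by$, submodularity gives $\nabla F(\by)\preceq\nabla F(\bx)$, so $F$ is concave on the segment from $\bx$ to $\by$ \cite{ccpv}. Since $F\ge0$, it follows for $\bx\preceq\by$ that
\begin{align}
F(\by)&\le F(\bx)+\ip{\nabla F(\bx)}{\by-\bx},\label{eq:tangent}\\
\ip{\nabla F(\by)}{\by}&\le F(\by),\label{eq:ray}\\
F\big((\bx+\by)/2\big)&\ge\tfrac12\max\{F(\bx),F(\by)\}.\label{eq:mid}
\end{align}

\subsection{Online Gradient Ascent}

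We use the following standard form of the guarantee in \cite{zinkevich}.

\begin{lemma}\label{lem:oga}
Let $\mathcal{K}$ be a closed convex set of diameter at most $\Delta$, let $\|\widehat{\bv}^t\|\le G$, and let $\bz^1\in\mathcal{K}$ and $\bz^{t+1}=\Pi_{\mathcal{K}}\big(\bz^t+\frac{\Delta}{G\sqrt T}\widehat{\bv}^t\big)$. Then:
\begin{enumerate}[i)]
\item $\sum_{t=1}^T\ip{\widehat{\bv}^t}{\bz-\bz^t}\le\Delta G\sqrt T$ for every $\bz\in\mathcal{K}$;
\item if $(\mathcal{F}_t)$ is a filtration, $\widehat{\bv}^t$ is $\mathcal{F}_{t+1}$-measurable and $\bv^t:=\E[\widehat{\bv}^t\mid\mathcal{F}_t]$, then
\[\E\Big[\max_{\bz\in\mathcal{K}}\sum_{t=1}^T\ip{\bv^t}{\bz-\bz^t}\Big]\le2\Delta G\sqrt T.\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix II-A.
\end{proof}

\section{Linearization under an Arbitrary Constraint}

In this section, we bound the value of every feasible set by a linear expression. Here and in Sec.~\ref{sec:bandit}, the parameters are
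\begin{align}\label{eq:param}
\rho:=(N/\beta^2)^{1/3},\qquad p:=\frac1{\beta\rho},\qquad m:=\Big\lceil\frac N{\beta\rho}\Big\rceil,\qquad L:=m+N.
\end{align}
Since $\beta N\ge1$, we have $p\le1\le\rho$, $m\le N$ and $pm\le\rho+p\le2\rho$.

\subsection{A Balanced List of Feasible Sets}

Given a list of feasible sets, possibly with repetitions, let the \emph{degree} $d(a)$ be the number of its members that contain $a$, and let
\[
\sigma(S):=\sum_{a\in S}\frac1{d(a)+1}.
\]
Algorithm~\ref{algo:list} finds a list for which $\sigma$ is small on all of $\cI$. It is the local search for proportional approval voting \cite{aziz}, with actions as voters and feasible sets as candidates.

\begin{algorithm}[ht]
\caption{-- Balanced list}\label{algo:list}
\begin{algorithmic}[1]
\State Initialize the list as $m$ copies of $\emptyset$.
\While{the oracle, called on the current $\sigma$, returns a set $B$ with $\sigma(B)>2N/m$}
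\State Append $B$ and update the degrees;
\State Delete a member $B'$ that minimizes $\sum_{a\in B'}1/d(a)$, and update the degrees.
\EndWhile
\State Output the list $B_1,\dots,B_m$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Algorithm~\ref{algo:list} stops after at most $m(1+\ln m)$ iterations, and its output satisfies $\sigma(O)\le2\rho$ for all $O\in\cI$.
\end{lemma}
\begin{proof}
See Appendix I-A.
\end{proof}

From now on, $d$ and $\sigma$ refer to this output. We also let $B_{m+1},\dots,B_L$ denote the $N$ singletons.

\subsection{The Linear Upper Bound}

\begin{definition}[Matchable set]
A set $H\subseteq\cA$ is matchable if there is an injection $j:H\to[m]$ with $a\in B_{j(a)}$ for all $a\in H$.
\end{definition}

Let $J$ contain each index in $[m]$ independently with probability $p$, and let $U:=\bigcup_{j\in J}B_j$. For a reward $f$, define $\bphi\in\mathbb{R}^L$ and $\bw\in\mathbb{R}^N$ by
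\begin{align}\label{eq:coeff}
\phi(j):=F\big(\tfrac12\one_{B_j}\big),\qquad\bw:=\E\big[\nabla F\big(\tfrac12\one_U\big)\big].
\end{align}

\begin{theorem}\label{thm:linear}
The following statements hold.
\begin{enumerate}[i)]
\item For each $O\in\cI$, there are a matchable set $H\subseteq O$ and a vector $\blam\in\mathbb{R}^L_{\ge0}$ with $\|\blam\|_1\le4\rho$ such that every reward $f$ satisfies
\begin{align}\label{eq:linear}
f(O)\le4\ip{\blam}{\bphi}+2\ip{\bw}{\one_H}.
\end{align}
\item For every reward $f$ and every matchable set $H'$, we have $\bw\preceq\nabla F\big(\frac p2\one_{H'}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix I-B.
\end{proof}

The set $U$ is typically infeasible, so $\bw$ cannot be sampled directly without violations. Statement ii) removes this obstacle. If $H'$ is feasible and matchable, and $a\in H'$, then $w(a)$ is bounded above by an average marginal value inside $H'$. By \eqref{eq:ray}, these upper bounds add up to at most $2/p$ times the expected reward of the feasible play $H'[p/2]$.

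\begin{remark}
Three losses arise: about $N/(\beta m)$ for covering $O\setminus H$, $pm$ for the value of $U$, and $1/(\beta p)$ for turning a large value of $\ip{\bw}{\one_H}$ into reward. Their product is $N/\beta^2$, which explains the cube root. Covering alone, by large feasible sets and singletons, gives a loss of order $(N/\beta)^{1/2}$.
\end{remark}

\section{Algorithm with Bandit Feedback}\label{sec:bandit}

In this section, we learn the two terms of \eqref{eq:linear} online from feasible plays.

\subsection{Online Bandit Algorithm}

The matchable sets form a transversal matroid. Hence, for $\bc\in\mathbb{R}^N$, the function
\[
r_{\bc}(S):=\max\{\ip{\bc}{\one_H}\mid H\subseteq S\text{ is matchable}\}
\]
is a weighted matroid rank function, with weights $\max\{c(a),0\}$. It is a monotone reward \cite{ccpv}, and it can be evaluated by bipartite matching. Let $\mathcal{M}(\bc)$ be a set $H$ attaining $r_{\bc}(S)$, where $S$ is the oracle's answer on $r_{\bc}$. Then $\mathcal{M}(\bc)$ is feasible and matchable, and
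\begin{align}\label{eq:response}
\ip{\bc}{\one_{\mathcal{M}(\bc)}}\ge\beta\ip{\bc}{\one_H}\qquad\text{for every matchable }H\in\cI.
\end{align}

Algorithm~\ref{algo:bandit} keeps a vector $\bpi^t$ in the probability simplex $\Sigma_L$, which tracks the best $B_j$, and a point $\bz^t\in[0,1]^N$, which tracks the best matchable set. The point $\bz^t$ need not lie in the convex hull of the feasible sets. The forecasting phase converts it into feasible sets $H^t_k$ and a correction $\bar{\bc}^t$. This use of an approximation oracle is a variant of the technique in \cite{kkl,garber,hhll}.

\begin{algorithm}[ht]
\caption{-- Online algorithm (bandit feedback, no violations)}\label{algo:bandit}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{algo:list}. Let $\bz^1=\mathbf{0}$, and let $\bpi^1$ be uniform on $[L]$.
\For{$t=1,\dots,T$}
\Statex\quad\# \texttt{Forecasting Phase}
\State Let $\bc^t_1=\mathbf{0}$.
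\For{$k=1,\dots,T$}
\State Let $H^t_k=\mathcal{M}(\bc^t_k)$ and $\bc^t_{k+1}=\Pi_{[-1,1]^N}\big(\bc^t_k+\frac2{\sqrt T}(\beta\bz^t-\one_{H^t_k})\big)$.
\EndFor
\State Let $\bar{\bc}^t=\frac1T\sum_{k=1}^T\bc^t_k$.
\Statex\quad\# \texttt{Online Learning Phase}
\State Let $\widehat{\bg}^t=\mathbf{0}$ and $\widehat{\bphi}^t=\mathbf{0}$. Execute one of (a)--(d), chosen uniformly at random.
\State (a) Draw $k\in[T]$ uniformly and play $H^t_k[p/2]$.
\State (b) Draw $j\sim\bpi^t$ and play $B_j[1/2]$.
\State (c) Draw $a\in\cA$ and $s\in\{-1,1\}$ uniformly. Draw $k$ uniformly among the indices with $a\in H^t_k$ and let $R=(H^t_k\setminus\{a\})[p/2]$; if there is no such index, let $R=\emptyset$. Play $R\cup\{a\}$ if $s=1$, and $R$ otherwise. Set $\widehat{\bg}^t=8NsY^t\mathbf{e}_a$.
\State (d) Draw $j\in[L]$ uniformly, play $B_j[1/2]$, and set $\widehat{\bphi}^t=4LY^t\mathbf{e}_j$.
\State Update
\[
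\bz^{t+1}=\Pi_{[0,1]^N}\Big(\bz^t+\frac{\widehat{\bg}^t-\bar{\bc}^t}{9\sqrt{NT}}\Big),\qquad
\bpi^{t+1}=\Pi_{\Sigma_L}\Big(\bpi^t+\frac{\sqrt2\,\widehat{\bphi}^t}{4L\sqrt T}\Big).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:regret}
For every down-closed constraint $\cI$ and every $\beta$-oracle, Algorithm~\ref{algo:bandit} plays only feasible sets. It uses $T^2+\mathcal{O}(N\log N)$ oracle calls and $\mathrm{poly}(N,T)$ further arithmetic operations. Against any adaptively chosen rewards, monotone or not,
\begin{align}
\E[\mathcal{R}_T(\alpha)]\le7N^{7/6}\sqrt T\qquad\text{for}\qquad\alpha=\frac1{64}\Big(\frac{\beta^2}N\Big)^{1/3}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix II-B.
\end{proof}

\begin{remark}
The oracle is called only on additive functions and on the functions $r_{\bc}$. Additive calls alone would not suffice: with polynomially many calls to an exact linear optimization oracle, even the offline ratio can be $\widetilde{\mathcal{O}}(N^{-1/2})$ \cite{bz}.
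\end{remark}

\subsection{Distributed Implementation}

We now return to the multi-agent model of \cite{du}, in which $\cA$ is the disjoint union of local sets $\cA_i$ of sizes $N_i$, $i\in[I]$. We replace the cardinality bound of agent $i$ by an arbitrary down-closed family $\cI_i$, so that $\cI=\{S\mid S\cap\cA_i\in\cI_i\text{ for all }i\}$. Agent $i$ has a $\beta_i$-oracle for $\cI_i$ and observes only the joint reward $f^t(S^t)$.

\begin{theorem}\label{thm:agents}
Suppose that the rewards are monotone, and that each agent runs Algorithm~\ref{algo:bandit} on $\cI_i$ with private randomness and $Y^t=f^t(S^t)$. Then every joint play is feasible, and with $\alpha:=\min_i(\beta_i^2/N_i)^{1/3}/64$,
\[
\E\Big[\mathcal{R}_T\Big(\frac\alpha{1+\alpha}\Big)\Big]\le7\sum_{i=1}^IN_i^{7/6}\sqrt T.
\]
\end{theorem}
\begin{proof}
See Appendix II-C.
\end{proof}

No message is exchanged, and the ratio depends only on the local problems. If the constraint instead couples the agents, those who share a random seed and the oracle can run identical copies of Algorithm~\ref{algo:bandit} on $\cI$, and Theorem~\ref{thm:regret} applies.

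\section{Optimality of the Ratio}

In this section, we show that the ratio of Theorem~\ref{thm:regret} cannot be improved by more than a logarithmic factor. The algorithms may be randomized and computationally unbounded, and may play infeasible sets. We bound the reward of their feasible plays,
\[
V_T:=\sum_{t:\,S^t\in\cI}f^t(S^t).
\]
All rewards in this section are monotone with values in $[0,1]$, and $C$ denotes a sufficiently large absolute constant.

\subsection{Known Constraint and Arbitrary Queries}

The first bound holds even for $\beta=1$. It follows fairly directly from the matroid construction of Balcan and Harvey \cite{bh}.

\begin{theorem}\label{thm:known}
For all integers $K\ge N$, there is a down-closed constraint $\cI$ with the following property. Consider any algorithm that knows $\cI$ and plays or queries at most $K$ sets in total, feasible or not. Then there is a reward $f$ with $\max_{O\in\cI}f(O)=1$ such that, when $f^t=f$ for all $t$,
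\[
\E[V_T]\le C\Big(\frac{\log K}N\Big)^{1/3}T.
\]
\end{theorem}
\begin{proof}
See Appendix III-B.
\end{proof}

\subsection{Full Information and an Approximate Oracle}

The second bound gives the dependence on $\beta$. Here the algorithm receives the whole table of $f^t$ after each play. It may call the oracle on any monotone reward, however complicated, and may also test sets for membership in $\cI$. It has no other access to $\cI$.

\begin{theorem}\label{thm:oracle}
Let $\beta<1$, let $K\ge\max\{N,T\}$ be an integer, and let $\Gamma:=\log K\log N/(1-\beta)$. Suppose that $\beta N\ge C\Gamma$. For every full-information algorithm that makes at most $K$ oracle calls and membership tests in total, there are a down-closed constraint, a deterministic $\beta$-oracle and a fixed sequence of rewards such that
\[
\max_{O\in\cI}\sum_{t=1}^Tf^t(O)=T\qquad\text{and}\qquad\E[V_T]\le C\Big(\frac{\beta^2\,\Gamma}N\Big)^{1/3}T.
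\]
\end{theorem}
\begin{proof}
See Appendix III-C.
\end{proof}

The constraint consists of $T$ layers of random sets and one larger set $O$. The reward $f^t$ is small on the first $t$ layers and equals one on $O$. As in \cite{hk}, the oracle keeps the learner one step behind. The difficulty is that it must do so for all submodular inputs, including randomly perturbed ones. We prove by hypercontractivity that the far upper quantiles of any monotone submodular function on a random set vary slowly. As a result, the first $t$ layers almost always contain an admissible answer at time $t$.

\begin{corollary}\label{cor:tight}
Let $\beta=\beta(N)\le1$ satisfy $\beta N/\log^2N\to\infty$, and fix $c>0$. Suppose that a bandit algorithm makes $\mathrm{poly}(N,T)$ oracle calls and membership tests. Suppose also that, for all down-closed constraints, $\beta$-oracles and monotone rewards, its expected $\alpha$-regret and expected number of violations are at most $\mathrm{poly}(N)\,T^{1-c}$. Then
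\[
\alpha=\mathcal{O}\big((\beta^2\log^2N/N)^{1/3}\big).
\]
If $\beta$ is bounded away from one, the same holds under full-information feedback.
\end{corollary}
\begin{proof}
See Appendix III-D.
\end{proof}

\begin{remark}
The last statement fails at $\beta=1$, where a linearly perturbed leader attains the ratio one with full information \cite{dudik}. Theorem~\ref{thm:oracle} shows that this depends strongly on exactness: already for $\beta=1-N^{-0.9}$, the ratio is $\widetilde{\mathcal{O}}(N^{-1/30})$. Also, placing the hard instances on a single agent shows that the ratio of Theorem~\ref{thm:agents} is optimal up to logarithmic factors, even among algorithms with unlimited communication.
\end{remark}

\section{Conclusion}

We determined, up to logarithmic factors, the ratio that an offline $\beta$-approximation yields for bandit submodular maximization under arbitrary down-closed constraints. The ratio is $(\beta^2/N)^{1/3}$, and it is attained with square-root regret and feasibility in every round. In the worst case over constraints, sampling violations therefore gain at most a logarithmic factor. It remains open to close the logarithmic gap, and to decide whether violations can gain more on a particular constraint.

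\section*{Appendix I: Proofs for the Linearization}

\subsection*{A\quad Proof of Lemma~\ref{lem:list}}

Consider the potential $\Psi:=\sum_{a\in\cA}\sum_{i=1}^{d(a)}1/i$, which lies in $[0,N(1+\ln m)]$ between iterations. Appending $B$ raises $\Psi$ by $\sigma(B)>2N/m$. Deleting $B'$ then lowers it by $\sum_{a\in B'}1/d(a)$. Over the $m+1$ members of the list, these quantities add up to at most $N$, so the smallest is less than $N/m$. Each iteration thus raises $\Psi$ by more than $N/m$, which bounds the number of iterations. At termination, the oracle's guarantee gives $\sigma(O)\le2N/(\beta m)\le2\rho$ for all $O\in\cI$.\qed

\subsection*{B\quad Proof of Theorem~\ref{thm:linear}}

\textbf{Step 1: choice of $H$ and $\blam$.} Scan the elements of $O$ in nondecreasing order of degree. Match the current element $a$ to an unused index $j\in[m]$ with $a\in B_j$, if there is one. Let $H$ be the set of matched elements and $X:=O\setminus H$. Each $a\in O$ places the weight $1/(d(a)+1)$ on one index in $[L]$: its matched index if $a\in H$, and the index of the singleton $\{a\}$ if $a\in X$. Call the resulting vector $\blam'$, so that $\|\blam'\|_1=\sigma(O)$.

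Let $a\in X$. All $d(a)$ indices $j\in[m]$ with $a\in B_j$ were matched to earlier elements, whose degrees are at most $d(a)$. Each of these indices therefore has weight at least $1/(d(a)+1)$. Counting the singleton as well, we obtain
\begin{align}\label{eq:cover}
\sum_{j\in[L]:\,a\in B_j}\lambda'(j)\ge1\qquad\text{for all }a\in X.
\end{align}
Let $\blam$ be obtained by adding $p$ to the first $m$ entries of $\blam'$. Then $\|\blam\|_1=\sigma(O)+pm\le4\rho$. Neither $H$ nor $\blam$ depends on the reward.

\textbf{Step 2: the unmatched part.} For $S\subseteq B_j$, the vector $\frac12\one_{B_j}$ is the midpoint of $\frac12\one_S$ and $\frac12\one_S+\one_{B_j\setminus S}$. Applying \eqref{eq:mid} twice gives the bound of \cite{fmv},
\begin{align}\label{eq:quarter}
\phi(j)\ge\tfrac12F\big(\tfrac12\one_S\big)\ge\tfrac14f(S).
\end{align}
Order $X$ arbitrarily, and let $\xi(a)$ be the marginal value of $a$ with respect to its predecessors in $X$. Then $\sum_{a\in X}\xi(a)=f(X)$, and submodularity gives $\sum_{a\in S}\xi(a)\le f(S)$ for all $S\subseteq X$. Let $X^+:=\{a\in X\mid\xi(a)>0\}$. By \eqref{eq:cover} and \eqref{eq:quarter},
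\begin{align}\label{eq:unmatched}
f(X)\le\sum_{j=1}^L\lambda'(j)\sum_{a\in X^+\cap B_j}\xi(a)\le\sum_{j=1}^L\lambda'(j)f(X^+\cap B_j)\le4\ip{\blam'}{\bphi}.
\end{align}

\textbf{Step 3: the matched part.} Fix a realization of $J$. Let $\bx:=\frac12\one_U$, $\by:=\bx+\frac12\one_H$ and $\by':=\one_{H\cap U}+\frac12\one_{H\setminus U}$. The point $\by$ is the midpoint of $\by'$ and $\by'+\one_{U\setminus H}$, and $\by'$ is the midpoint of $\one_{H\cap U}$ and $\one_H$. Hence $F(\by)\ge f(H)/4$ by \eqref{eq:mid}, and \eqref{eq:tangent} gives
\[
f(H)\le4F(\bx)+2\ip{\nabla F(\bx)}{\one_H}.
\]
With $R=\cA[1/2]$, subadditivity yields
\[
F(\bx)=\E[f(R\cap U)]\le\sum_{j\in J}\E[f(R\cap B_j)]=\sum_{j\in J}\phi(j).
\]
Averaging over $J$, we obtain
\begin{align}\label{eq:matched}
f(H)\le4p\sum_{j=1}^m\phi(j)+2\ip{\bw}{\one_H}.
\end{align}
Since $f(O)\le f(X)+f(H)$, adding \eqref{eq:unmatched} and \eqref{eq:matched} proves statement i).

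\textbf{Step 4: statement ii).} Let $j(\cdot)$ be an injection showing that $H'$ is matchable, and let $R':=\{a\in H'\mid j(a)\in J\}$. Then $R'\subseteq U$, and injectivity implies that $R'$ is distributed as $H'[p]$. Each coordinate of $\nabla F$ is nonincreasing and multi-linear. Therefore
\[
\bw\preceq\E\big[\nabla F\big(\tfrac12\one_{R'}\big)\big]=\nabla F\big(\tfrac p2\one_{H'}\big),
\]
which completes the proof.\qed

\section*{Appendix II: Proofs for Algorithm~\ref{algo:bandit}}

\subsection*{A\quad Proof of Lemma~\ref{lem:oga}}

Let $\gamma:=\Delta/(G\sqrt T)$. Projections are nonexpansive, so
\[
2\gamma\ip{\widehat{\bv}^t}{\bz-\bz^t}\le\|\bz-\bz^t\|^2-\|\bz-\bz^{t+1}\|^2+\gamma^2G^2.
\]
Summing over $t$ proves statement i). For statement ii), write
\[
\sum_t\ip{\bv^t-\widehat{\bv}^t}{\bz-\bz^t}=\Big\langle\sum_t(\bv^t-\widehat{\bv}^t),\bz-\bz^1\Big\rangle+\sum_t\ip{\bv^t-\widehat{\bv}^t}{\bz^1-\bz^t}.
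\]
The last sum does not depend on $\bz$ and has mean zero. The first term is at most $\Delta\|\sum_t(\bv^t-\widehat{\bv}^t)\|$. Its mean is at most $\Delta G\sqrt T$, since martingale differences are orthogonal. Adding statement i) proves the claim.\qed

\subsection*{B\quad Proof of Theorem~\ref{thm:regret}}

Each play is a subset of some $H^t_k$ or some $B_j$, $j\in[L]$, and is thus feasible. The complexity bounds follow from Lemma~\ref{lem:list} and the description of the algorithm.

Let $\mathcal{F}_t$ be generated by the history before time $t$ together with $(f^t,o^t)$. The forecasting phase at time $t$ is $\mathcal{F}_t$-measurable. Let $F^t$, $\bphi^t$ and $\bw^t$ be associated with $f^t$, and define
\[
P^t:=\frac1T\sum_{k=1}^TF^t\big(\tfrac p2\one_{H^t_k}\big),\qquad Q^t:=\ip{\bpi^t}{\bphi^t}.
\]
These are the expected rewards of the branches (a) and (b). As rewards are nonnegative,
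\begin{align}\label{eq:earned}
\E[f^t(S^t)\mid\mathcal{F}_t]\ge(P^t+Q^t)/4.
\end{align}
We bound the two terms of \eqref{eq:linear} separately.

\begin{lemma}\label{lem:listregret}
It holds that $\E\big[\max_{j\in[L]}\sum_t\phi^t(j)\big]\le\E\big[\sum_tQ^t\big]+23N\sqrt T$.
\end{lemma}
\begin{proof}
Branch (d) gives $\E[\widehat\phi^t(j)\mid\mathcal{F}_t]=\phi^t(j)+o^t$. The offset cancels in inner products with differences of probability vectors. The claim follows from Lemma~\ref{lem:oga} ii) with $\Delta=\sqrt2$ and $G=4L\le8N$.
\end{proof}

\begin{lemma}\label{lem:matchregret}
With the maximum taken over matchable $H\in\cI$, it holds that
\[
\E\Big[\max_H\sum_t\ip{\bw^t}{\one_H}\Big]\le2\rho\,\E\Big[\sum_tP^t\Big]+18N^{3/2}\sqrt T+\frac{2N\sqrt T}\beta.
\]
\end{lemma}
\begin{proof}
Let $g^t(a)$ be the average of $\partial_aF^t(\frac p2\one_{H^t_k})$ over the indices $k$ with $a\in H^t_k$. If there is no such index, let $g^t(a):=\partial_aF^t(\mathbf{0})$. Each $g^t(a)$ averages differences of two feasible values, so $\bg^t\in[-1,1]^N$. In branch (c) the random sign cancels the offset, so $\E[\widehat{\bg}^t\mid\mathcal{F}_t]=\bg^t$. Theorem~\ref{thm:linear} ii), applied to the sets $H^t_k$ and to $\emptyset$, gives $\bw^t\preceq\bg^t$. Moreover, with $\by^t:=\frac1T\sum_k\one_{H^t_k}$, the definition of $\bg^t$ and \eqref{eq:ray} give
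\begin{align}\label{eq:paid}
\ip{\bg^t}{\by^t}=\frac1T\sum_{k=1}^T\big\langle\nabla F^t\big(\tfrac p2\one_{H^t_k}\big),\one_{H^t_k}\big\rangle\le\frac2pP^t=2\beta\rho P^t.
\end{align}

For any matchable $H\in\cI$, expanding the inner products verifies the identity
\begin{align*}
\ip{\bg^t}{\beta\one_H-\by^t}={}&\beta\ip{\bg^t-\bar{\bc}^t}{\one_H-\bz^t}+\frac1T\sum_k\ip{\bg^t-\bc^t_k}{\beta\bz^t-\one_{H^t_k}}\\
&+\frac1T\sum_k\ip{\bc^t_k}{\beta\one_H-\one_{H^t_k}}.
\end{align*}
The third term is nonpositive by \eqref{eq:response}. The second is at most $2N/\sqrt T$, by Lemma~\ref{lem:oga} i) applied to the forecasting phase with $\Delta=2\sqrt N$, $G=\sqrt N$ and comparator $\bg^t$. Together with $\bw^t\preceq\bg^t$ and \eqref{eq:paid}, this gives
\[
\ip{\bw^t}{\one_H}\le2\rho P^t+\ip{\bg^t-\bar{\bc}^t}{\one_H-\bz^t}+\frac{2N}{\beta\sqrt T}.
\]
Now sum over $t$ and maximize over $H$. Since $\|\widehat{\bg}^t-\bar{\bc}^t\|\le9N$, Lemma~\ref{lem:oga} ii) with $\Delta=\sqrt N$ and $G=9N$ bounds the expected maximum of the middle sum by $18N^{3/2}\sqrt T$.
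\end{proof}

We now prove the theorem. Let $O$ be a best feasible set in hindsight. The pair $(H,\blam)$ of Theorem~\ref{thm:linear} is the same for all $t$. Summing \eqref{eq:linear} over $t$ and applying both lemmas yields
\[
\E\Big[\sum_tf^t(O)\Big]\le16\rho\Big(\E\Big[\sum_tQ^t\Big]+23N\sqrt T\Big)+4\rho\,\E\Big[\sum_tP^t\Big]+36N^{3/2}\sqrt T+\frac{4N\sqrt T}\beta.
\]
Divide by $64\rho$ and use \eqref{eq:earned}. Since $\rho\ge N^{1/3}$ and $\beta\rho\ge1$,
\[
\E\Big[\mathcal{R}_T\Big(\frac1{64\rho}\Big)\Big]\le\Big(\frac{23}4N+\frac9{16}N^{7/6}+\frac1{16}N\Big)\sqrt T\le7N^{7/6}\sqrt T,
\]
which completes the proof.\qed

\subsection*{C\quad Proof of Theorem~\ref{thm:agents}}

We use the valid-utility argument of \cite{vetta,bhlr}. Let $S^t_i:=S^t\cap\cA_i$ and $S^t_{-i}:=S^t\setminus\cA_i$. For $X\subseteq\cA_i$, define
\[
h^t_i(X):=f^t(X\cup S^t_{-i})-f^t(S^t_{-i}).
\]
This is a reward that is at most one on $\cI_i$. Agent $i$ observes $h^t_i(S^t_i)$ plus the offset $f^t(S^t_{-i})$. Given the past and $f^t$, both $h^t_i$ and the offset are independent of the draws of agent $i$ at time $t$. The other agents can thus be regarded as part of the adversary. Let $O$ be a best joint set in hindsight and $O_i:=O\cap\cA_i$. Theorem~\ref{thm:regret} gives
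\begin{align}\label{eq:agent}
\E\Big[\alpha\sum_th^t_i(O_i)-\sum_th^t_i(S^t_i)\Big]\le7N_i^{7/6}\sqrt T.
\end{align}
By submodularity and monotonicity, $\sum_ih^t_i(S^t_i)\le f^t(S^t)$ and
\[
\sum_ih^t_i(O_i)\ge\sum_i\big(f^t(O_i\cup S^t)-f^t(S^t)\big)\ge f^t(O)-f^t(S^t).
\]
Summing \eqref{eq:agent} over $i$ and dividing by $1+\alpha$ proves the claim.\qed

\section*{Appendix III: Proofs of the Lower Bounds}

\subsection*{A\quad The Hard Rewards}

This subsection gives a version of the construction in \cite{bh}, with proofs for our parameters. Fix a subset $\cA_0\subseteq\cA$ of size $n=2^\nu\in(N/2,N]$. Let $b$ and $\ell$ be positive integers, with $b$ even and $n\ge81b\ell$. Define
\[
u:=\Big\lfloor\Big(\frac n{81b\ell}\Big)^{1/3}\Big\rfloor,\qquad k:=bu,\qquad\tau:=\ell u,\qquad r:=\frac{b\tau}2.
\]
Then $\tau\le\ell k\le n/81$ and
\begin{align}\label{eq:tau}
1/\tau=\mathcal{O}\big((b/(N\ell^2))^{1/3}\big).
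\end{align}
A \emph{random block} is the set of values of $k$ independent uniform draws from $\cA_0$. For a family $(R_j)_{j\in W}$ of sets of size at most $k$, write $R(J):=\bigcup_{j\in J}R_j$. The family is \emph{expanding} if $|R(J)|\ge(k-b/2)|J|$ whenever $|J|\le2\tau$.

\begin{lemma}\label{lem:expand}
A family of $|W|$ independent random blocks is expanding with probability at least $1-2|W|e^{-b}$. A fixed set of more than $b$ elements is contained in the union of $\ell$ independent random blocks with probability at most $e^{-b}$.
\end{lemma}
\begin{proof}
If expansion fails for a set $J$ of size $s\le2\tau$, then at least $bs/2$ of its $ks$ draws repeat an earlier value. This has probability at most
\[
\binom{ks}{bs/2}\Big(\frac{ks}n\Big)^{bs/2}\le\Big(\frac{2ek^2s}{bn}\Big)^{bs/2}\le\Big(\frac{4e}{81}\Big)^{bs/2}\le e^{-bs}.
\]
A union bound gives $\sum_{s\ge1}(|W|e^{-b})^s\le2|W|e^{-b}$ if $|W|e^{-b}\le1/2$, and otherwise the first claim is trivial. For the second claim, $b$ given elements must be hit by distinct draws, which has probability at most $(\ell k/n)^b\le e^{-b}$.
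\end{proof}

For $P\subseteq W$, define
\[
\Phi(S,J):=|S\cup R(J)|-(k-b)|J|,\qquad f_P(S):=\frac1r\min\Big\{r,\min_{J\subseteq P,\,|J|\le2\tau}\Phi(S,J)\Big\}.
\]

\begin{lemma}\label{lem:hard}
Suppose that $(R_j)_{j\in P}$ is expanding. Then:
\begin{enumerate}[i)]
\item $f_P$ is a monotone reward with values in $[0,1]$, and if $f_P(S)<1$, then every minimizing $J$ has $|J|<\tau$;
\item $f_P(S)\le2/\tau$ if $|S|\le b$, or if $S\subseteq R_j$ for some $j\in P$;
\item if the whole family is expanding and $Z\subseteq W\setminus P$ has size $\ell$, then $f_P(R(Z))=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expansion gives $\Phi(S,J)\ge b|J|/2$ for all admissible $J$. Hence $f_P\ge0$, and $\Phi(S,J)<r$ implies $|J|<\tau$. Clearly $f_P$ is monotone, and $J=\emptyset$ shows that $f_P(\emptyset)=0$.

To prove submodularity, consider sets $S$ and $S'$. If $f_P(S)=1$, then $f_P(S\cup S')\le f_P(S)$ and $f_P(S\cap S')\le f_P(S')$, which suffices. The case $f_P(S')=1$ is symmetric. Otherwise, the respective minimizers $J$ and $J'$ satisfy $|J\cup J'|\le2\tau$. On the disjoint union of $\cA$ and $W$, the function $\Phi$ is a coverage function minus an additive function. Therefore
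\begin{align*}
\Phi(S,J)+\Phi(S',J')&\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\\
&\ge rf_P(S\cup S')+rf_P(S\cap S').
\end{align*}
This proves statement i). For statement ii), the choices $J=\emptyset$ and $J=\{j\}$ give $\Phi(S,J)\le b=2r/\tau$. For statement iii), any $J\subseteq P$ with $|J|<\tau$ has $|J\cup Z|\le2\tau$, so
\[
\Phi(R(Z),J)\ge(k-b/2)(|J|+\ell)-(k-b)|J|\ge\ell k/2=r.\qedhere
\]
\end{proof}

\subsection*{B\quad Proof of Theorem~\ref{thm:known}}

Let $\ell=1$ and $|W|=K^3$, and let $b$ be the least even integer with $b\ge\ln(4K^3)$. If $n<81b$, the claimed bound is at least $T$ for large $C$, and there is nothing to prove. Otherwise, Lemma~\ref{lem:expand} provides an expanding family. Let $\cI$ consist of the sets of size at most $b$ and the subsets of the blocks.

Draw $j\in W$ uniformly and let $f:=f_{W\setminus\{j\}}$, so that $f(R_j)=1$. For any fixed $S$, we have $f(S)=f_W(S)$ unless $f_W(S)<1$ and $j$ belongs to a fixed minimizer for $f_W(S)$. By Lemma~\ref{lem:hard} i), this excludes fewer than $\tau$ values of $j$.

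Fix the algorithm's randomness and run it on $f_W$. This run evaluates at most $K$ sets and does not depend on $j$. Except with probability $K\tau/K^3\le1/\tau$, the function $f$ agrees with $f_W$ on all of these sets. In that case the run on $f$ is identical, and each feasible play earns at most $2/\tau$ by Lemma~\ref{lem:hard} ii). Hence $\E[V_T]\le3T/\tau$ for some $j$, and \eqref{eq:tau} completes the proof.\qed

\subsection*{C\quad Proof of Theorem~\ref{thm:oracle}}

\textbf{Step 1: parameters.} Let
\[
\varepsilon:=\min\{1-\beta,\tfrac12\},\quad\ell:=\Big\lfloor\frac{1-\varepsilon}\beta\Big\rfloor,\quad\theta:=\frac\varepsilon{2\nu},\quad\eta:=K^{-\lceil8/\theta\rceil},\quad M:=\frac1{\eta K^4},
\]
and let $b$ be the least even integer with $b\ge\ln(1/\eta)$. Then $1/(4\beta)\le\ell\le1/\beta$ and $b=\mathcal{O}(\Gamma)$. For large $C$, the assumption $\beta N\ge C\Gamma$ ensures that $n\ge81b\ell$. In particular, $K\ge162$ and $\ell\le\tau\le K$.

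\textbf{Step 2: quantiles.} For a monotone reward $g$ and a random block $R$, define
\[
q(g):=\max\{x\mid\Pb(g(R)\ge x)\ge\eta\}.
\]

\begin{lemma}\label{lem:quantile}
Every monotone reward $g$ satisfies
\[
\Pb\big(g(R)>q(g)\big)\le\eta\qquad\text{and}\qquad\Pb\big(g(R)\ge(1-\varepsilon)q(g)\big)\ge\eta^{1-\theta}/4.
\]
\end{lemma}
\begin{proof}
The first bound follows from the maximality of $q(g)$, as $g(R)$ takes finitely many values. For the second, encode the $k$ draws by a uniform string $X\in\{0,1\}^{k\nu}$. Obtain $X'$ by resampling each bit independently with probability $\theta$, and let $R'$ be the block that it encodes.

Given $X$, each element of $R$ belongs to $R'$ with probability at least $1-\nu\theta=1-\varepsilon/2$. Order $R$, and let $\xi(a)\ge0$ be the marginal value of $a$ with respect to its predecessors. Then $g(R)=\sum_{a\in R}\xi(a)$ and $g(R\cap R')\ge\sum_{a\in R\cap R'}\xi(a)$. So the nonnegative loss $g(R)-g(R\cap R')$ has conditional mean at most $\varepsilon g(R)/2$. By Markov's inequality and monotonicity,
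\begin{align}\label{eq:survive}
\Pb\big(g(R')\ge(1-\varepsilon)g(R)\mid X\big)\ge1/2.
\end{align}
The two-function hypercontractivity theorem \cite[Chapters 9--10]{odonnell} states that, for the uniform measure $\mu$ and all subsets $E,E'$ of the cube,
\[
\Pb(X\in E,\,X'\in E')\le\big(\mu(E)\mu(E')\big)^{1/(2-\theta)}.
\]
Let $E$ and $E'$ be the sets of strings whose blocks have value at least $q(g)$ and $(1-\varepsilon)q(g)$, respectively. By \eqref{eq:survive}, the left side is at least $\mu(E)/2$. Hence $\mu(E')\ge\mu(E)^{1-\theta}/4\ge\eta^{1-\theta}/4$.
\end{proof}

\textbf{Step 3: the instance.} Let $W$ be the disjoint union of layers $W_1,\dots,W_T$, each of size $M$, and a set $Z$ of size $\ell$. Draw independent random blocks $(R_j)_{j\in W}$, and let $O:=R(Z)$. Since $|W|\le2KM$,
\begin{align}\label{eq:size}
|W|e^{-b}\le|W|\eta\le2/K^3.
\end{align}
Let $\cG$ be the following ordered list: all sets of size at most $b$ in a fixed order, then the blocks of $W_1,\dots,W_T$, and finally $O$. Let $\cG_t$ be its prefix that ends with layer $W_t$. The constraint $\cI$ consists of all subsets of members of $\cG$.

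Let $f^t:=f_{W_1\cup\dots\cup W_t}$ if the blocks of these $t$ layers are expanding, and $f^t:=0$ otherwise. Thus $f^t$ depends only on the first $t$ layers. If the whole family is expanding, then $f^t(O)=1$ for all $t$ by Lemma~\ref{lem:hard} iii).

On input $g$, the oracle applies the following rule to $\cG$.
\begin{quote}
If all members of the list have value at most $\ell q(g)$, and some member has value at least $(1-\varepsilon)q(g)$, return the first such member. Otherwise, return the first member of maximum value.
\end{quote}
Since $g$ is monotone and $(1-\varepsilon)/\ell\ge\beta$, this is a deterministic $\beta$-oracle for every realization of the blocks.

\textbf{Step 4: a truncated run.} Let round $t$ consist of everything after the disclosure of $f^{t-1}$ (or the start, if $t=1$), up to and including the play $S^t$. In the \emph{truncated run}, all oracle calls and membership tests of round $t$ are answered using $\cG_t$ in place of $\cG$. We may assume that the algorithm respects its budget whatever answers it receives. Fix its randomness. The truncated run up to the end of round $t$ is then a function of the first $t$ layers. It is therefore independent of the \emph{later blocks}, which are those indexed by $W_{t+1}\cup\dots\cup W_T\cup Z$. We bound the probabilities of four bad events in this run.

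\emph{Event i): the whole family is not expanding.} By Lemma~\ref{lem:expand} and \eqref{eq:size}, the probability is at most $4/K^3$.

\emph{Event ii): for some oracle input $g$, a later block has value above $q(g)$.} There are at most $K$ calls. By independence and Lemma~\ref{lem:quantile}, the probability is at most $K|W|\eta\le2/K^2$.

\emph{Event iii): for some oracle input $g$ in some round $t$, all blocks of $W_t$ have value below $(1-\varepsilon)q(g)$.} Here $g$ may depend on layer $t$, but only through earlier answers in the same round. Condition on the first $t-1$ layers. Each answer takes at most $2^N$ values, so the inputs of round $t$ belong to a fixed collection of at most $2^{NK}$ functions. By Lemma~\ref{lem:quantile}, each of them fails with probability at most $\exp(-M\eta^{1-\theta}/4)\le\exp(-K^4/4)$. The total probability is at most $T2^{NK}\exp(-K^4/4)\le1/K^2$.

\emph{Event iv): some tested or played set has more than $b$ elements and is contained in a later block or in $O$.} There are at most $2K$ tested or played sets. By independence and Lemma~\ref{lem:expand}, the probability is at most $2K|W|e^{-b}\le4/K^2$.

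Altogether, a bad event occurs with probability at most $8/K^2\le1/K$.

\textbf{Step 5: the true run.} Suppose that no bad event occurs. We show by induction over the calls that the true run equals the truncated one. Membership tests receive the same answers, because event iv) does not occur. Consider an oracle call $g$ in round $t$. As event ii) does not occur, every later block has value at most $q(g)$, and so $g(O)\le\ell q(g)$ by subadditivity. There are two cases.
\begin{itemize}
\item If some member of $\cG_t$ has value above $\ell q(g)$, then both rules return the first maximizer, which lies in $\cG_t$.
\item Otherwise, all members of $\cG$ have value at most $\ell q(g)$. As event iii) does not occur, $\cG_t$ has a member of value at least $(1-\varepsilon)q(g)$, and both rules return the first one.
\end{itemize}
The two runs therefore coincide. Since event iv) does not occur, each feasible play $S^t$ is contained in a member of $\cG_t$, and Lemma~\ref{lem:hard} ii) gives $f^t(S^t)\le2/\tau$.

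The family is expanding with probability at least $1/2$. Conditional on this event, and averaging also over the algorithm's randomness, the mean of $V_T$ is at most $T(2/\tau+2/K)\le4T/\tau$. Hence some fixed expanding family gives $\E[V_T]\le4T/\tau$, while $\sum_tf^t(O)=T$. Finally, \eqref{eq:tau} with $b=\mathcal{O}(\Gamma)$ and $\ell\ge1/(4\beta)$ yields $1/\tau=\mathcal{O}((\beta^2\Gamma/N)^{1/3})$.\qed

\subsection*{D\quad Proof of Corollary~\ref{cor:tight}}

Choose $T=\mathrm{poly}(N)$ so large that the expected regret and the expected number of violations are each at most $T/N$. We may then take $K=\mathrm{poly}(N)$. In the instances above, the optimum is $T$ and an infeasible play earns at most one. Hence
\[
\alpha\le\E[V_T]/T+2/N,
\]
where $1/N\le(\beta^2/N)^{1/3}$. If $\beta$ is bounded away from one, then $\Gamma=\mathcal{O}(\log^2N)$, and Theorem~\ref{thm:oracle} gives the claim under either feedback model. This covers $\beta\le1/2$. For bandit feedback and $\beta>1/2$, apply Theorem~\ref{thm:known}: an algorithm that knows $\cI$ can simulate the membership tests and an exact oracle, which is in particular a $\beta$-oracle.\qed

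\end{document}
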